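# One-Way Streets Can Cost an Unbounded Factor in Uniform Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much uniform multicommodity flow is lost when every edge of a unit-capacity network must be made one-way. Cuts suggest that the loss is a constant factor, since every bridgeless graph has an orientation that keeps a sixth of every cut in each direction. We show that the loss is unbounded. For every fixed $k\ge 2$ and infinitely many $n$, we construct a $k$-edge-connected $n$-node graph of bounded degree whose max-flow is within a constant factor of its min-cut, and in which *every* orientation reduces the max-flow by a factor of $\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$. The upper bound for bridgeless graphs is $O(\log n)$, and we do not close this gap.

The construction gives sharp or nearly sharp answers to two related questions, again for infinitely many $n$. If each edge keeps a fraction $\epsilon$ of its capacity for the opposite direction, where $(\log\log n)^{3/2}/\sqrt{\log n}\le\epsilon\le 1/2$, then the fraction of the max-flow that can be kept in the worst case is $\Theta(\epsilon)$. For graphs of edge connectivity at least $60\log^2 n$, the largest rate of independent edge failures that always leaves a constant fraction of the max-flow in expectation is $1/\log n$, up to a factor of $O((\log\log n)^2)$. Cuts tolerate a constant rate.

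Additional Key Words and Phrases: Edge failures, forwarding index, graph orientation, minimum cut, multicommodity flow, nonreversible Markov chains

## 1. *Introduction*

This paper concerns the throughput of a network whose edges can each be used in only one direction. The starting point is the theorem of Robbins [1939] that the streets of a town can all be made one-way, with every place still reachable from every other, exactly when the street graph is connected and has no bridge. We ask whether the town can then still carry its traffic.

1.1. ORIENTATIONS AND SINGLE COMMODITY FLOWS. Our graphs are undirected and loopless and may have parallel edges. Every edge has capacity 1. An *orientation* replaces each edge by one of its two arcs.

For one commodity, little is lost. Nash-Williams [1960] showed that every graph has an orientation in which any two nodes joined by $c$ edge-disjoint paths are joined by $\lfloor c/2\rfloor$ arc-disjoint paths in each direction. In a bridgeless graph, one orientation therefore keeps a third of every 1-commodity max-flow. The 6-flow theorem of Seymour [1981] gives an orientation that keeps a sixth of every cut in each direction.

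1.2. UNIFORM MULTICOMMODITY FLOWS. Now suppose that every node sends traffic to every other. The *max-flow* $f(G)$ of an $n$-node graph $G$ is the largest $f$ such that $f$ units can be sent from $u$ to $v$, simultaneously for all ordered pairs of distinct nodes, with total flow at most 1 on each edge. The *min-cut* is

$$\mathcal S(G)=\min_{\emptyset\ne U\subsetneq V}\frac{C(U,\bar U)}{|U|\,|\bar U|},$$

where $C(U,\bar U)$ is the capacity between $U$ and its complement. The same definitions apply to a directed network $D$, with $C(U,\bar U)$ counting only arcs that leave $U$. Leighton and Rao [1999, Theorems 2 and 12] proved that in both settings

$$\Omega(\mathcal S/\log n)\le f\le \mathcal S. \tag{1}$$

(Their undirected max-flow counts unordered pairs and is twice ours. Logarithms are to base 2, except for $\ln$. All implied constants are absolute unless we say otherwise.)

Since orientation need change $\mathcal S$ by only a constant factor, it is natural to ask whether the same is true of $f$:

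*Does every bridgeless graph $G$ have an orientation $D$ with $f(D)=\Omega(f(G))$?*

We also consider edges that are only mostly one-way. For $0\le\epsilon\le 1/2$, an *$\epsilon$-orientation* replaces each edge by a *major* arc of capacity $1-\epsilon$ and an opposite *minor* arc of capacity $\epsilon$. Let $f_\epsilon(G)$ be the largest max-flow of an $\epsilon$-orientation of $G$. Thus $f_0(G)$ is the max-flow of the best orientation.

1.3. PRIOR WORK. The effect of orientation on distances was studied by Chvátal and Thomassen [1978], who showed that the diameter can grow quadratically. Ene et al. [2016] studied directed networks in which the two directions of every cut have comparable capacity. They extended undirected methods for single-commodity and single-source routing to such networks, and showed that oblivious routing from many sources can be poor even in Eulerian digraphs. Their lower bound concerns one given orientation and adversarial demands. Karger [1999] showed that random deletion of edges from a highly connected graph roughly preserves the proportions of all cuts, and hence of all 1-commodity flows.

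For arbitrary demands, a logarithmic loss is easy to obtain. Take a cubic graph of logarithmic girth, and place a demand in both directions across each edge. In any orientation, one of the two demands must go around a long cycle.

This argument does not apply to uniform demands. By Eq. 1, a graph whose max-flow is already a factor of $\log n$ below its min-cut has at most a constant factor left to lose. Bounded-degree expanders, the usual bad examples for multicommodity flow, are therefore harmless here. We know of no earlier superconstant lower bound for uniform demands.

1.4. OUR RESULTS. We answer the question in the negative. Every bridgeless graph satisfies

$$f_\epsilon(G)\ge\Omega\Big(\epsilon+\frac1{\log n}\Big)f(G),$$

as follows quickly from known theorems. Our main result is that, for every $k\ge2$ and infinitely many $n$, there is a $k$-edge-connected graph of degree $O(k)$ for which

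$$f_\epsilon(G)\le O\Big(\epsilon+(\log\log n)^{3/2}\sqrt{\frac{\log k}{\log n}}\Big)f(G)\qquad\text{for all }\epsilon .$$

These graphs have $f(G)=\Theta(\mathcal S(G))$, so their flow-cut gap is created entirely by orienting them. The two bounds match when $\epsilon$ is the larger term in the second one. For $\epsilon=0$ they do not.

The construction places long straight lanes in a $d$-dimensional torus. Two-way traffic follows the lanes. The lanes share edges with one another in opposite senses, so no orientation leaves many long stretches of lane open. One-way traffic must then change lanes often, and the directions available at each change are nearly orthogonal. This slows its progress by a factor of about $\sqrt d$.

Random systems of conflicting paths also underlie the integrality gaps of Andrews et al. [2010] for disjoint paths. There the demand pairs are chosen to fit the paths, and large girth makes deviations expensive. Here all pairs have demand, and the geometry of the torus makes deviations expensive.

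1.5. APPLICATIONS. The same graphs show that uniform flow is much more sensitive to random edge failures than cuts are. In a highly connected graph, deleting a vanishing fraction of the edges can destroy almost all of the max-flow while leaving the min-cut almost unchanged. We also obtain separations for cubic graphs, for forwarding indices, and for the resistance of nonreversible Markov chains.

1.6. ORGANIZATION OF THE PAPER. Section 2 proves the bounds on $f_\epsilon$. Section 3 gives the applications, and Section 4 states what remains open.

## 2. *Max-Flow Theorems for One-Way Networks*

Section 2.1 shows how much flow can always be kept. Section 2.2 states the main theorem and describes the graphs, and Section 2.3 determines their two-way max-flow. Sections 2.4 and 2.5 establish two properties of the random construction, which are combined in Section 2.6.

2.1. KEEPING THE CUTS. We begin with what the known theorems give.

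**THEOREM 1.** *For every 2-edge-connected $n$-node graph $G$ and every $\epsilon\in[0,1/2]$, there is an $\epsilon$-orientation $D$ with $\mathcal S(D)\ge\mathcal S(G)/6$ and*

$$f(D)\ge\max\{\,2\epsilon f(G),\ \Omega(\mathcal S(G)/\log n)\,\}.$$

PROOF. Seymour [1981] proved that every bridgeless graph has an orientation carrying a circulation with values in $\{1,\dots,5\}$. Use it for the major arcs. If $a$ major arcs leave a set and $b$ enter it, then $a\le5b$ and $b\le 5a$. The capacity leaving the set is thus at least $\min(a,b)\ge(a+b)/6$. This bounds $\mathcal S(D)$, and Eq. 1 gives the second bound on $f(D)$.

For the first bound, average an optimal flow in $G$ with its reversal. The result puts at most $1/2$ on each direction of each edge. Scaled by $2\epsilon$, it is feasible in every $\epsilon$-orientation. □

2.2. GRAPHS WITH NO GOOD ORIENTATION. The rest of this section proves the following theorem.

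**THEOREM 2.** *For all integers $k,m\ge2$, there is a $k$-edge-connected graph $G=G(k,m)$, regular of even degree $O(k)$, whose number of nodes $n$ satisfies*

$$m=\Theta\Big(\frac{\log n}{\log k\,\log\log n}\Big),$$

*and for which*

(1) $f(G)=\Theta(\mathcal S(G))$, *and*

(2) $f_\epsilon(G)\le O\big(\epsilon+(\log m)/\sqrt m\big)\,f(G)$ *for every $\epsilon\in[0,1/2]$.*

We use two known facts. First, for every $x\ge 7$ there is a prime congruent to 1 modulo 4 between $x$ and $2x$ [Breusch 1932]. Second, for two such primes $p$ and $s$ with $s>p^2$, Lubotzky et al. [1988] construct a connected $(p+1)$-regular graph on $s(s^2-1)$ or $s(s^2-1)/2$ nodes, with girth at least $2\log_p s$ and second largest eigenvalue at most $2\sqrt p$.

Choose such a prime $p\in[8k,16k]$, and set

$$\Delta=p+1,\qquad d=\lceil m\log\Delta\rceil,\qquad q=2d^2+1 .$$

Then $\Delta\ge 18$, $\Delta^m\le2^d$ and $d\ge4m$. Taking $s\in[2^{3d},2^{3d+1}]$ gives a $\Delta$-regular graph $X$ with $N$ nodes, where $2^{8d}\le N\le2^{10d}$, and with girth greater than $m$. By the eigenvalue bound, every set $U$ of at most $N/2$ nodes of $X$ has at least $(\Delta-2\sqrt p)|U|/2\ge\Delta|U|/8$ boundary edges. Each edge of $X$ gives two opposite arcs, so $X$ has $\Delta N$ arcs.

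Let $\Lambda$ be a set of $\Delta N$ *labels*. Assign to each label $\lambda$ a vector $\xi(\lambda)\in\{\pm1\}^d$, using each vector $\lfloor\Delta N/2^d\rfloor$ or $\lceil\Delta N/2^d\rceil$ times. The elements of $\mathbb Z_q^d$ are called *sites*. Independently for each site $z$, choose a uniformly random bijection $\varphi_z$ from $\Lambda$ to the arcs of $X$.

The graph $G$ has node set $\mathbb Z_q^d\times V(X)$ and two kinds of edges.

(1) The *local edges* form a copy of $X$ at each site.

(2) For each site $z$ and label $\lambda$, a *link* joins the head of $\varphi_z(\lambda)$ at site $z$ to the tail of $\varphi_{z'}(\lambda)$ at site $z'=z+\xi(\lambda)$.

Thus $G$ is $3\Delta$-regular, with $n=q^dN$ nodes and $3\Delta n/2$ edges. Since $\log n=\Theta(d\log d)$ and $d=\Theta(m\log k)$, the stated relation between $m$ and $n$ holds.

A pair $(z,\lambda)$ is called a *visit*, and its *arc* is $\varphi_z(\lambda)$ in the copy of $X$ at $z$. There are $\Delta n$ visits. The arcs of the visits $(z+i\xi(\lambda),\lambda)$ for $i\in\mathbb Z_q$, together with the links between them, form a cycle that we call a *lane*. Every link lies on one lane. Every local edge lies on two lanes, which pass through it in opposite senses.

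2.3. ROUTING IN THE TWO-WAY NETWORK. The first lemma holds for every choice of the bijections.

**LEMMA 3.** *The graph $G$ is $k$-edge-connected, and both $f(G)$ and $\mathcal S(G)$ are $\Theta(\Delta/(qn))$.*

PROOF. Let $h=\lceil\log q\rceil$. The sums $\sum_{i<h}\pm2^i$ are $2^h\ge q$ consecutive odd integers. Since $q$ is odd, they cover all residues modulo $q$. Hence every element of $\mathbb Z_q^d$ has the form

$$\sum_{i=0}^{h-1}2^i\eta_i,\qquad\eta_i\in\{\pm1\}^d. \tag{2}$$

A cut that splits a site contains at least $\Delta/8\ge k$ local edges. Any other cut separates two sites that differ by a sign vector, by Eq. 2, and so contains at least $\lfloor\Delta N/2^d\rfloor\ge k$ links. This proves the connectivity.

Let $U$ consist of the nodes whose site has first coordinate in $\{1,\dots,(q-1)/2\}$. Exactly $2\Delta n/q$ edges leave $U$, and $|U||\bar U|\ge2n^2/9$. Thus $f(G)\le\mathcal S(G)\le9\Delta/(qn)$.

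For the lower bound, let $u$ and $v$ be independent uniform nodes. It suffices to give a random walk from $u$ to $v$ that traverses each edge $O(q/(\Delta n))$ times in expectation.

Choose uniformly one of the representations (2) of the site of $v$ minus the site of $u$. For each $i$, choose a uniform label $\lambda_i$ with $\xi(\lambda_i)=\eta_i$. For $i=0,\dots,h-1$ in turn, make a *transfer* within the current site $z$ to the head of $\varphi_z(\lambda_i)$, and then follow that lane for $2^i$ links and $2^i$ arcs. Finish with a transfer to $v$.

Negating one coordinate of all the $\eta_i$ preserves their joint distribution. Each $\eta_i$ is therefore uniform, and $\lambda_i$ takes any given value with probability at most $2/(\Delta N)$. The labels are independent of the site of $u$. It follows that, at any given step along the lanes, the current visit takes any given value with probability at most $2/(\Delta n)$. There are fewer than $2q$ such steps, so they put an expected load of $O(q/(\Delta n))$ on each edge.

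By the same bound, each endpoint of a transfer takes any given value with probability at most $2/n$. Following Valiant [1982], route the transfer through a uniform node of its site. For each half, choose a path according to an optimal uniform flow in $X$. One half puts an expected load of at most $2/(nNf(X))$ on each local edge. By Eq. 1, $f(X)=\Omega(\Delta/(Nd))$. The $h+1$ transfers therefore contribute $O(hd/(\Delta n))=O(q/(\Delta n))$. □

2.4. LONG STRETCHES OF LANE ARE RARELY OPEN. For $2\le w\le m$, a *$w$-window* is a set of $w$ consecutive visits of a lane. There are $\Delta n$ such windows. Given an $\epsilon$-orientation, a window is *open* if the arcs of its visits are all major or all minor. To pass through a window that is not open, in either sense, one must use a minor arc.

The next proof is a first-moment argument of the kind used to bound independent sets in random regular graphs [Bollobás 1981].

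**LEMMA 4.** *With probability at least $3/4$, every $\epsilon$-orientation of $G$ has at most $80\,\Delta n(\ln w)/w$ open $w$-windows, for every $w\in[2,m]$.*

PROOF. Fix $w$, and put

$$r=\Big\lceil \frac{20\,\Delta n\ln w}{w^2}\Big\rceil\ge3,\qquad\theta=\frac{rw}{\Delta n}\ge\frac{20\ln w}{w}.$$

Call a family of $r$ disjoint $w$-windows *compatible* if no two of its visits have opposite arcs at the same site. The number of families of $r$ windows is at most

$$(e\Delta n/r)^r=(ew/\theta)^r\le w^{4r}.$$

Fix a family of $r$ disjoint windows, and let $b_z$ be its number of visits at site $z$. Reveal their arcs one at a time. If the first $i$ contain no opposite pair, the next is opposite to one of them with probability at least $i/(\Delta N)$. The family is therefore compatible with probability at most

$$\exp\Big(-\sum_z\frac{b_z(b_z-1)}{2\Delta N}\Big).$$

The average of the $b_z$ is $\theta\Delta N\ge2$. By convexity, this probability is at most

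$$\exp(-\theta^2\Delta n/4)=\exp(-r\theta w/4)\le w^{-5r}.$$

So a compatible family exists with probability at most $w^{-r}\le w^{-3}$. Since $\sum_{w\ge2}w^{-3}<1/4$, with probability at least $3/4$ there is none for any $w$.

Assume this, and fix an $\epsilon$-orientation. Two opposite arcs cannot both be major. A maximal disjoint family of all-major windows therefore has at most $r-1$ members. Each member meets fewer than $2w$ windows, so there are at most $2w(r-1)\le40\,\Delta n(\ln w)/w$ all-major windows. The same bound holds for all-minor windows. □

2.5. PATHS THAT CHANGE LANES. Let $P$ be a simple path in $G$. Two successive links of $P$ belong to the same *run* if exactly one local edge lies between them and the three edges are consecutive on a lane. This divides the links of $P$ into runs.

A run with $t$ links passes through $t-1$ consecutive visits of one lane. It changes the site by $t\eta$, where $\eta=\pm\xi(\lambda)$ is its *heading*. We say that $P$ *traverses* a window if one of its runs passes through all the visits of that window.

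Call a node $x$ *good* if, for every simple path that starts at $x$ and has at most $m$ edges, the headings $\eta_1,\eta_2,\dots$ of its runs satisfy

$$\sum_j\langle a,\eta_j\rangle^2\le16d^2\qquad\text{for all }a\in\{\pm1\}^d.$$

By the Cauchy–Schwarz inequality, such a path satisfies

$$\frac1d\Big\|\sum_jc_j\eta_j\Big\|_1\le4\Big(\sum_jc_j^2\Big)^{1/2}\qquad\text{for all real }c_j. \tag{3}$$

Nodes that are not good are *bad*.

**LEMMA 5.** *With probability at least $3/4$, at most $4\cdot2^{-d}n$ nodes are bad.*

PROOF. By Markov's inequality, it suffices to show that a fixed node $x$ is bad with probability at most $2^{-d}$.

At a node $(z,y)$ there are $3\Delta$ *ports*: one for each local edge, a forward link for each arc with head $y$, and a backward link for each arc with tail $y$. Number the ports in a way that does not depend on the bijections. A walk from $x$ is specified by its sequence of port numbers. There are at most $2(3\Delta)^m\le2\cdot4^d$ sequences of length at most $m$.

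Fix one sequence and follow it, revealing the bijections only as needed. To take a link belonging to the arc $e$ at site $z$, we first need its label $\lambda=\varphi_z^{-1}(e)$. Call the label *fresh* if this value has not already been revealed. We then need the *landing arc* $\varphi_{z'}(\lambda)$, where $z'=z\pm\xi(\lambda)$. An *accident* occurs if

(a) a fresh label equals an earlier label, or

(b) a landing arc has an endpoint within distance $m$ in $X$ of the $X$-coordinate of a node visited earlier.

Stop at the first accident, or just before the walk would reuse a link or revisit a node along a local edge.

We claim that, until we stop, every run begins with a fresh label. Suppose the walk leaves site $z$ by a link of an arc $e$ whose label is already known. Every arc revealed so far has an endpoint that the walk visited when the arc was revealed. The current node is within distance $m-2$ in $X$ of the last landing node. If $e$ had been revealed before the last landing, that landing would thus have been an accident of type (b). Hence $e$ is the last landing arc.

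The walk does not reuse a link, so it has gone from one end of $e$ to the other along a simple path in $X$ with at most $m-2$ edges. By the girth bound, this path is the edge of $e$ itself. The new link therefore continues the current run, which proves the claim.

Each landing arc is also unrevealed when we need it. Since no accident of type (a) has occurred, the current label has been seen only in the current run. That run cannot return to a site, because $m<q$.

At most $2m$ values are ever revealed. Given the past, each fresh label and each landing arc is theref uniform over at least $\Delta N/2$ possibilities. At most $4m\Delta^{m+1}$ landing arcs would cause an accident. So each link causes an accident with probability at most

$$\frac{2m}{\Delta N}+\frac{8m\Delta^m}{N}\le10m\,2^{-7d}.$$

The probability of an accident for any of the sequences is at most $20m^22^{-5d}\le2^{-d-1}$.

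Now fix $a\in\{\pm1\}^d$. If $\eta$ is a uniform sign vector and $g$ is a standard Gaussian, then

$$\mathbb E\,e^{\langle a,\eta\rangle^2/(4d)}=\mathbb E\,e^{g\langle a,\eta\rangle/\sqrt{2d}}\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$

Given the past, the heading of a fresh label takes any given value with probability at most $4\cdot2^{-d}$. Its conditional expectation of the same quantity is thus at most $4\sqrt2<6$. Over the fresh labels of our sequence,

$$\mathbb E\exp\Big(\sum_j\frac{\langle a,\eta_j\rangle^2}{4d}\Big)\le6^m\le2^d .$$

Hence $\sum_j\langle a,\eta_j\rangle^2>16d^2$ with probability at most $2^de^{-4d}$. Summing over all $a$ and all sequences gives at most $2(2/e)^{4d}\le2^{-d-1}$. Together with the bound on accidents, this proves the lemma. □

From now on, fix bijections for which the conclusions of Lemmas 4 and 5 both hold. This defines $G=G(k,m)$.

2.6. BOUNDING THE ONE-WAY FLOW. The next lemma says that a uniform flow which seldom traverses long windows must place a large load on some edge. It does not mention orientations, and we will use it again in Section 3.2.

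**LEMMA 6.** *Let $P$ be a random simple path in $G$ whose ends are independent uniform nodes. Suppose that each edge lies on $P$ with probability at most $W/(\Delta n)$. Suppose also that, for each $w\in[2,m]$, the expected number of $w$-windows traversed by $P$ is at most $\beta_wW$. Then for every integer $T\in[2,m]$,*

$$q\le O(W)\cdot\Bigg(\beta_T+\sqrt{\frac{1+\sum_{w=2}^T\beta_w}{m}}\Bigg).$$

PROOF. Define the distance between two sites as the average, over the $d$ coordinates, of their distance on the cycle $\mathbb Z_q$. The *progress* of a path is the distance between the sites of its ends. A link makes progress 1 and a local edge makes none. The expected progress of $P$ is $(q^2-1)/(4q)\ge q/5$.

The expected number of edges of $P$ is at most $3W/2$. In particular, $W\ge2q/15\ge m$. Cut $P$ into $J$ consecutive *pieces* of $m$ edges each, except that the last may be shorter. Then

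$$\mathbb EJ\le\frac{3W}{2m}+1\le\frac{3W}{m}.$$

The progress of $P$ is at most the total progress of its pieces.

Let $L_w$ be the number of links of $P$ that lie in runs with at least $2w$ links. A run with $t\ge2w$ links traverses $t-w\ge t/2$ different $w$-windows. Hence

$$\mathbb EL_w\le2\beta_wW. \tag{4}$$

Each piece has its own runs, which are parts of runs of $P$. Call a run of a piece *short* if it has fewer than $2T$ links, and *long* otherwise. We bound three contributions to the progress.

First consider the pieces that start at bad nodes. By Lemma 5, at most $12\Delta n2^{-d}$ edges are incident to bad nodes. These pieces therefore make expected progress at most $12mW2^{-d}\le12W/\sqrt m$.

Second, the long runs of all the pieces together make progress at most $L_T$. This has expectation at most $2\beta_TW$.

Finally, let $Q_i$ be the sum of the squared numbers of links in the short runs of piece $i$, and let $Q=\sum_iQ_i$. If piece $i$ starts at a good node, then its short runs together contribute at most $4\sqrt{Q_i}$, by Eq. 3. For a link $e$ of $P$, let $\tau(e)$ be the number of links in its run in $P$. Then

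$$Q\le\sum_e\min\{\tau(e),2T\}\le4|P|+2\sum_{w=2}^TL_w .$$

By Eq. 4, $\mathbb EQ\le6W+4W\sum_{w=2}^T\beta_w$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E\sum_i\sqrt{Q_i}\le\sqrt{\mathbb EJ\cdot\mathbb EQ}\le O(W)\sqrt{\frac{1+\sum_{w=2}^T\beta_w}{m}} .$$

The three contributions sum to at least $q/5$, which proves the lemma. □

PROOF OF THEOREM 2. Everything but part (2) was proved in Sections 2.2 and 2.3. Let $D$ be an $\epsilon$-orientation with $f=f(D)>0$, and decompose an optimal flow into simple paths. Choose $u$ and $v$ independently and uniformly. Choose a path $P$ from $u$ to $v$ with probability proportional to its flow, taking the trivial path if $u=v$.

Put $W=\Delta/(fn)$. An arc of capacity $c$ lies on $P$ with probability at most $c/(fn^2)=cW/(\Delta n)$. Each edge therefore lies on $P$ with probability at most $W/(\Delta n)$, and the same bound applies to traversing an open window. Any other window is traversed with probability at most $2\epsilon W/(\Delta n)$, since each of its two senses includes a minor arc. By Lemma 4, we can apply Lemma 6 with

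$$\beta_w=2\epsilon+80(\ln w)/w .$$

Take $T=\lceil\sqrt m\rceil$. Then $\sum_{w=2}^T\beta_w=O(\epsilon\sqrt m+\log^2m)$. Since $\sqrt{\epsilon/\sqrt m}\le\epsilon+1/\sqrt m$, Lemma 6 gives

$$q\le O(W)\Big(\epsilon+\frac{\log m}{\sqrt m}\Big).$$

Thus $f\le O(\epsilon+(\log m)/\sqrt m)\cdot\Delta/(qn)$, and Lemma 3 completes the proof. □

Taking $k$ fixed in Theorems 1 and 2 gives the following.

**COROLLARY 7.** *Fix $k\ge2$. For infinitely many $n$, the minimum of $f_\epsilon(G)/f(G)$ over all $k$-edge-connected $n$-node graphs is*

(1) *between $\Omega(1/\log n)$ and $O((\log\log n)^{3/2}/\sqrt{\log n})$ when $\epsilon=0$, and*

(2) *$\Theta(\epsilon)$ when $(\log\log n)^{3/2}/\sqrt{\log n}\le\epsilon\le1/2$.*

*The constants may depend on $k$.*

In the range of part (2), the graphs $G(k,m)$ gain only a constant factor from the extra capacity of the major arcs. One does essentially as well with capacity $\epsilon$ in both directions.

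## 3. *Applications*

We now apply the construction to other classes of networks and other measures of throughput.

3.1. CUBIC GRAPHS. The loss occurs even when only three streets meet at each junction.

**COROLLARY 8.** *For infinitely many $n$, there is a simple bridgeless cubic graph $G^*$ on $n$ nodes with*

$$f_0(G^*)\le O\big((\log\log n)^{3/2}/\sqrt{\log n}\big)\,f(G^*).$$

PROOF. Let $G=G(2,m)$, which has constant degree $g$. Replace each node by a cycle of length $g$, attaching one of its edges to each node of the cycle. The resulting graph $G^*$ is simple, cubic and bridgeless.

An orientation of $G^*$ induces one of $G$. Contracting the cycles turns a uniform flow of value $f$ into one of value $g^2f$. Hence $f_0(G^*)\le f_0(G)/g^2$.

Conversely, divide each commodity of an optimal flow in $G$ equally among the $g^2$ corresponding pairs of $G^*$, and extend its paths along the cycles. This puts load at most $g$ on each cycle edge. Pairs within one cycle add load at most $f(G)\le g$. Hence $f(G^*)\ge f(G)/(2g^3)$. □

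3.2. RANDOM EDGE FAILURES. Let $G_\delta$ be obtained from $G$ by deleting each edge independently with probability $\delta$. The remaining edges are two-way. Standard results show that a small failure rate is harmless in a highly connected graph.

**LEMMA 9.** *Let $G$ have $n\ge4$ nodes and edge connectivity at least $60\log^2n$. Let $\delta\le1/2$, and put $\delta'=\max\{\delta,1/\log n\}$. With probability $1-O(1/n)$,*

$$\mathcal S(G_\delta)\ge(1-3\delta'/2)\,\mathcal S(G)\qquad\text{and}\qquad f(G_\delta)\ge\Omega\Big(\frac{f(G)}{1+\delta\log n}\Big).$$

PROOF. We follow Karger [1999]. If the edge connectivity is $k$, then at most $n^{2j+2}$ cuts have between $jk$ and $(j+1)k$ edges. By the Chernoff bound, each of them loses more than a $3\delta'/2$ fraction of its edges with probability at most $e^{-\delta'jk/12}\le n^{-5j}$. Summing over $j\ge1$ shows that, with probability $1-O(1/n)$, no cut does.

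Now place a unit demand between the ends of each deleted edge. In $G_\delta$, every cut has capacity at least $1/(6\delta')$ times the demand across it. For arbitrary undirected demands, the concurrent max-flow is within a factor of $O(\log n)$ of the least such ratio [Linial et al. 1995; Aumann and Rabani 1998]. The deleted edges can thus be rerouted with load $O(\delta'\log n)$ on each surviving edge. Applying these detours to an optimal flow in $G$ proves the second bound. □

The rate $1/\log n$ is nearly the largest for which such a statement holds.

**THEOREM 10.** *For infinitely many $n$, there is an $n$-node graph $G$ of edge connectivity at least $60\log^2n$ such that, for all $\delta\in(0,1/2]$,*

$$\mathbb E\,f(G_\delta)\le O\Big(\frac{\log\log n}{\sqrt{\delta\log n}}\Big)f(G).$$

PROOF. Let $G=G(m^3,m)$. Then $d=\Theta(m\log m)$ and $\log n=\Theta(m\log^2m)$. Thus $m=\Theta(\log n/(\log\log n)^2)$, and the connectivity is at least $60\log^2n$ when $m$ is large.

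Fix $G_\delta$, and let $\beta_w$ be the fraction of $w$-windows whose $w$ local edges all survive. Put $B=1+\sum_{w=2}^m\beta_w$. Since $\beta_w$ is nonincreasing and $B\le m$, we have $\beta_m\le2B/m\le2\sqrt{B/m}$.

If $f(G_\delta)>0$, draw a path from an optimal flow as in the proof of Theorem 2, and put $W=\Delta/(f(G_\delta)n)$. Only surviving windows can be traversed, so Lemma 6 applies with these $\beta_w$ and $T=m$. Together with Lemma 3, it gives

$$f(G_\delta)\le O\big(\sqrt{B/m}\big)\,f(G).$$

Finally, $\mathbb EB\le1+\sum_{w\ge2}(1-\delta)^w\le1/\delta$. The theorem follows from Jensen's inequality. □

For example, take $\delta=(\log\log n)^3/\log n$. With probability tending to 1, these graphs keep a $1-o(1)$ fraction of their min-cut and an $o(1)$ fraction of their max-flow.

3.3. FORWARDING INDICES. The *edge-forwarding index* of a graph is the least possible maximum number of paths through an edge, when one path is chosen for each ordered pair of nodes [Heydemann et al. 1989]. The definition for digraphs is the same. The index is always at least $1/f$, and randomized rounding [Raghavan and Thompson 1987] shows that it is $O(1/f+\log n)$ for our graphs.

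For fixed $k$, Lemma 3 shows that $G(k,m)$ has edge-forwarding index $\Theta(qn)$. By Theorem 2, every orientation increases the index by a factor of $\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$.

3.4. NONREVERSIBLE MARKOV CHAINS. Let $K$ be a Markov chain with stationary distribution $\pi$. Its *resistance* is the least $R$ such that $\pi(u)\pi(v)$ units can be sent from $u$ to $v$ for all pairs, with at most $R\,\pi(x)K(x,y)$ units on each transition $(x,y)$ [Sinclair 1992]. The reversible chain $(K+K^*)/2$, where $K^*$ is the time reversal, has the same stationary flow as $K$ across every cut. In particular, the two chains have the same conductance.

Their resistances can nevertheless be far apart. Let $D$ be any Eulerian orientation of $G=G(2,m)$, and let $K$ follow a uniformly random outgoing arc. Then $(K+K^*)/2$ is the simple random walk on $G$. If $g$ is the degree of $G$, the two resistances are $g/(2nf(D))$ and $g/(2nf(G))$. By Theorem 2, their ratio is $\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$.

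## 4. *Remarks and Open Questions*

We have shown that the cost of making a network one-way is unbounded, but we have not determined its order. Two questions remain.

(1) Does every bridgeless graph have an orientation that loses a factor of at most $(\log n)^{1/2+o(1)}$ in uniform max-flow?

The best upper bound we have is the $O(\log n)$ of Theorem 1. That theorem also shows that a graph with $\mathcal S(G)/f(G)=\gamma$ loses at most $O((\log n)/\gamma)$. Any substantially worse example must therefore have a small flow-cut gap before it is oriented.

(2) How much uniform max-flow can a graph of edge connectivity at least $60\log^2n$ lose when a constant fraction of its edges fail at random?

Lemma 9 and Theorem 10 locate the failure rate at which the loss becomes unbounded. At a constant rate, they place the worst-case loss only between $\Omega(\sqrt{\log n}/\log\log n)$ and $O(\log n)$.
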